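# The Memory Cost of Posterior Sampling for Unknown Partially Observable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an MDP, the posterior over the transition kernel is a function of the transition counts. In a POMDP, those counts are hidden. We ask how many bits of memory are needed to sample from the posterior over $T$ steps, under an arbitrary prior and policy, when the observation kernel is known. If this kernel has full row rank, polylogarithmic memory suffices, with no mixing assumption. If its entries are also positive, then for $S\ge4$ states and $A\ge9$ actions the optimal memory lies between $(\log T)^{(S-3)^2(A-8)-o(1)}$ and $O((\log T)^{S(S-1)A+11})$. Arbitrarily small observation noise thus moves the number of parameters from a multiplicative factor into the exponent. Without the rank condition, compression can fail almost completely: nine states and two observations can force $\Omega((T/\log T)^{1-2/(A-3)})$ bits.

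## 1 Introduction

Posterior sampling is a standard approach to reinforcement learning. The agent maintains a distribution over models, occasionally draws one, and acts as if the draw were correct. In a tabular MDP the distribution is cheap to maintain. Algorithms such as `TSDE` (Ouyang et al., 2017) need only the transition counts, which occupy $O(S^2A\log T)$ bits.

Jafarnia-Jahromi, Jain and Nayyar (2021) extended this approach to POMDPs with a known observation kernel. Their algorithm, `PSRL-POMDP`, cannot see the counts. For scheduling episodes, it replaces them by pseudo-counts. For inference, it has no replacement: it carries a posterior weight $f_t(\theta)$ and a belief $h_t(\cdot;\theta)$ for every candidate kernel $\theta$. The obvious finite implementation stores the entire history. Is there a small statistic that does the job of the counts?

In this paper, we show that the answer depends on the observation kernel. The table lists the memory needed for a fixed total variation error, in the worst case over priors and policies.

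| Observation kernel | Upper bound | Lower bound |
|---|---|---|
| Perfect (classical) | $S^2A\log T$ | |
| Any full-rank kernel (Theorem 1) | $(\log T)^{3S^2A+1}$ | |
| Any positive full-rank kernel (Theorem 2) | $(\log T)^{S(S-1)A+11}$ | $(\log T/\log\log T)^{(S-3)^2(A-8)}$ |
| A fixed $9\times2$ kernel (Theorem 3) | $T$ (store the history) | $(T/\log T)^{1-2/(A-3)}$ |

The exponents in the third row agree to leading order as $S$ and $A$ grow. The last row shows that no bound $O(T^{\rho})$ with a fixed $\rho<1$ holds for all finite POMDPs, although each has only finitely many parameters.

### 1.1 Related Literature

Two lines of work are relevant: Bayesian learning in POMDPs, and inference from a data stream.

**Bayesian learning in POMDPs.** Regret bounds for posterior sampling assume access to the exact posterior (Jafarnia-Jahromi et al., 2021; Tang et al., 2023). Under a Dirichlet prior, it is a mixture indexed by the possible hidden counts (Ross et al., 2007). For hidden Markov models of fixed size, Han et al. (2024) evaluate such mixtures in time polynomial in $T$. These representations are larger than the history. Short memory is known to suffice for filtering when the model is *known*, under observability (Golowich et al., 2022) or positive transitions (Feng and Meng, 2026). We use the first of these results. It does not settle our question, since evidence about $\theta$ is never forgotten.

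**Inference from a stream.** Online inference of static parameters is a long-standing difficulty for particle methods (Kantas et al., 2015). Erol et al. (2013) and Huggins et al. (2017) obtain approximate sufficient statistics from polynomial expansions. Theorem 1 combines their idea with filter stability. The sharper algorithm of Theorem 2 also uses a leverage rule modeled on online row sampling (Cohen et al., 2016). Our lower bounds use the index problem of one-way communication (Kremer et al., 1999) and automata constructions of Rabin (1963) and Turakainen (1969). They hide a rare signal among decoys, as in the streaming needle problem (Lovett and Zhang, 2023). We know of no earlier polylogarithmic guarantee for the posterior of a POMDP without mixing, and of no polynomial lower bound for a POMDP of fixed size.

## 2 Preliminaries

The POMDP has $S$ states, $A$ actions and finitely many observations. The observation kernel $\eta$ and the initial distribution $h$ are known. The transition kernel is drawn from a prior $f$ and has $d=S(S-1)A$ free entries. At time $t$ the agent sees $o_t\sim\eta(\cdot|s_t)$ and chooses $a_t$, after which $s_{t+1}\sim\theta(\cdot|s_t,a_t)$. Costs are unobserved and do not affect the posterior.

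Distributions are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, and $x\eta(o)=\sum_s x(s)\eta(o|s)$. Let $\theta_a$ be the transition matrix of action $a$, and put $M_t=\operatorname{diag}(\eta(o_t|\cdot))\,\theta_{a_t}$. Under $\theta$, the laws of $s_t$ and $o_t$ given $o_{1:t-1},a_{1:t-1}$ are $b_t$ and $p_t$, where

$$b_1=h,\qquad p_t=b_t\eta,\qquad b_{t+1}=b_tM_t/p_t(o_t).\tag{1}$$

Conditioning $b_t$ on $o_t$ gives $h_t(\cdot;\theta)$. The likelihood is $\mathcal L_t(\theta)=\prod_{i\le t}p_i(o_i)$, and the joint posterior is

$$\Pi_t(d\theta,s)\propto f(d\theta)\,\mathcal L_t(\theta)\,h_t(s;\theta).$$

**Assumption 1** (Full rank). The rows of $\eta$ are linearly independent.

**Assumption 2** (Noise). Every entry of $\eta$ is at least some $\eta_0>0$.

**The tracking protocol.** A $B$-bit *tracker* keeps a memory $U_t\in\{0,1\}^B$, computed from $t,U_{t-1},a_{t-1},o_t$ and an independent random seed $\omega$. From $(t,U_t,\omega)$ it outputs a kernel and a state. Let $\hat\Pi_t$ be the law of this output given the history. The tracker is *$\epsilon$-accurate* if

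$$\mathbb E\,\mathrm{TV}(\hat\Pi_t,\Pi_t)\le\epsilon\quad\text{for every policy and every }t\le T.$$

Let $B(T,\epsilon)$ be the least $B$ for which every pair $(f,h)$ admits an $\epsilon$-accurate tracker. Only the bits carried between steps are counted, and computation is unrestricted.

**Lemma 1.** *Suppose a deterministic memory specifies nonnegative vectors $\hat w_t(\theta)$ such that, for every $\theta$, every deterministic policy and every $t\le T$,*

$$\mathrm{err}_t(\theta):=\sum_{o_{1:t}}\big\|\hat w_t(\theta)-\mathcal L_t(\theta)h_t(\cdot;\theta)\big\|\le\epsilon.$$

*Then sampling in proportion to $f(d\theta)\hat w_t(\theta)$ is $\epsilon$-accurate for every prior.*

*Proof.* Finite measures satisfy $\|\mu\|\,\mathrm{TV}(\mu/\|\mu\|,\nu/\|\nu\|)\le\|\mu-\nu\|$, with an arbitrary output if $\nu=0$. Apply this to the unnormalized posteriors and sum over $o_{1:t}$. Randomized policies are mixtures of deterministic ones. ∎

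We will also use a coupling bound. If the rows of $\theta'$ are within total variation $\zeta$ of those of $\theta$, then setting $\hat w_t(\theta)=\hat w_t(\theta')$ gives

$$\mathrm{err}_t(\theta)\le\mathrm{err}_t(\theta')+2T\zeta.\tag{2}$$

**Lemma 2** (Golowich et al., 2022, Theorem 1.3). *Under Assumption 1 there are $C<\infty$ and $\lambda\in(0,1)$, depending only on $\eta$, with the following property. Fix $\theta$ and a policy, and generate a trajectory from $s_j\sim x$. Run (1) from time $j$, once from $x$ and once from the uniform distribution. The expected $\ell_1$ distance between the results at time $t$ is at most $C\lambda^{t-j}$.*

Their hypothesis is that $\|(x-y)\eta\|\ge\gamma\|x-y\|$ for some $\gamma>0$, which follows from Assumption 1. They allow time-varying transitions, so prepending an identity transition matches our order of updates.

For a window length $L$, let $\bar b_t$ be the result of running (1) from the uniform distribution at time $t-L$, with $\bar b_t=b_t$ for $t\le L+1$. Let $\bar p_t=\bar b_t\eta$, and let $\bar h_t$ be $\bar b_t$ conditioned on $o_t$. Lemma 2 and the inequality in the proof of Lemma 1 give

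$$\mathbb E_\theta\|\bar p_t-p_t\|\le C\lambda^L,\qquad \mathbb E_\theta\|\bar h_t-h_t\|\le2C\lambda^L.\tag{3}$$

## 3 The `SKETCH-POMDP` Algorithm

This section describes the tracker for kernels satisfying Assumptions 1 and 2. It stores a few informative stretches of the history exactly and summarizes the rest by one polynomial in $\theta$ of degree $O(\log T)$. The difficulty is that Bayes' rule divides by a function of $\theta$. We therefore linearize it around reference beliefs $\nu_t$, which the tracker learns from its own summary.

Let $G$ be a finite set of kernels with $\log|G|=O(\log T)$ that approximates every kernel, row by row, within total variation $T^{-2}$. Let $\mathcal N$ be the set of state distributions whose entries are multiples of $1/T$. The parameters are two lengths $L,L'$ and a threshold $\tau\in(0,1)$. Write $n=L+L'$ and $\rho_i=\nu_i\eta(o_i)$.

For $t>n$, start from $x_{t-n}=\nu_{t-n}$ and compute

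$$x_{i+1}=\begin{cases}\dfrac{x_iM_i}{\rho_i}+\Big(1-\dfrac{x_i\eta(o_i)}{\rho_i}\Big)\dfrac{\nu_iM_i}{\rho_i},&t-n\le i<t-L',\\[3mm]\dfrac{x_iM_i}{\rho_i},&t-L'\le i<t.\end{cases}\tag{4}$$

Put $v_t=x_t$ and $Z_t=v_t\mathbf 1$. The first stage is the linearization of (1) at $\nu_i$. The second stage corrects the direction of the vector while usually keeping its mass near one. The entries of $v_t$ are polynomials of degree at most $n$ in the free entries of $\theta$, with coefficients of total size $e^{O(n)}$.

Define the predictor $q_t^\theta=v_t\eta/Z_t$ if $t>n$, $Z_t\ge1/2$, and all entries of this vector are at least $\eta_0/3$. Otherwise let $q^\theta_t=\bar p_t$. In both cases $q_t^\theta$ is a probability vector with entries at least $\eta_0/3$. For $t>n$, define the polynomials

$$g_{t,o}=\frac{v_t\eta(o)}{\nu_t\eta(o)}-1,\qquad u_t=\sum_o g_{t,o}^2,\qquad \phi_t=\log\rho_t+P(g_{t,o_t})-P(Z_t-1)-Ku_t^2,$$

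where $P(x)=x-x^2/2+x^3/3$ and $K=28+16\log(3/\eta_0)$. Set $u_t=0$ for $t\le n$.

**Lemma 3.** *For every $\theta$ and $t>n$, we have $0\le\log q^\theta_t(o_t)-\phi_t\le2Ku_t^2$.*

*Proof.* We show that $\log(q_t(o_t)/\rho_t)$ and $P(g_{t,o_t})-P(Z_t-1)$ differ by at most $Ku_t^2$. Since $Z_t-1$ is an average of the $g_{t,o}$, all of these have modulus at most $\sqrt{u_t}$. If $u_t\le1/4$, then $q_t(o_t)=\rho_t(1+g_{t,o_t})/Z_t$, and we use $|\log(1+x)-P(x)|\le x^4$ for $|x|\le1/2$. If $u_t>1/4$, each value of $P$ has modulus at most $14u_t^2$, and the logarithm has modulus at most $\log(3/\eta_0)\le16u_t^2\log(3/\eta_0)$. ∎

The memory holds a polynomial $F$, the current window, and a record for each time in a set $I$. The record of time $t$ consists of $t$ and the observations, actions and reference beliefs available from time $t-n$ to time $t$. It determines $q_t^\theta$ and $u_t(\theta)$ for all $\theta$. The approximate likelihood is

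$$\hat{\mathcal L}_t(\theta)=e^{F(\theta)}\prod_{i\in I}q_i^\theta(o_i).$$

> **Algorithm 1: `SKETCH-POMDP`**
>
> **Initialization:** $F=0$, $I=\emptyset$, $W=1$.
>
> **For** $t=1,\dots,T$:
> 1. Let $r_t$ be the average of $q_t^\theta$ over $\theta\in G$, with weights proportional to $\hat{\mathcal L}_{t-1}(\theta)$.
> 2. Choose $\nu_t\in\mathcal N$ minimizing $\|\nu_t\eta-r_t\|$. Set $\gamma_t=\max_{\theta\in G}u_t(\theta)/W(\theta)$.
> 3. If $t\le n$, add $t$ to $I$.
> 4. Else if $\gamma_t>\tau$, add $t$ to $I$ and replace $W$ by $W+\tau u_t/\gamma_t$.
> 5. Else round the coefficients of $\phi_t$ down to multiples of $T^{-3}$ and add the result to $F$.
> 6. Sample as in Lemma 1, using $\hat w_t=\hat{\mathcal L}_t\bar h_t$ evaluated at the nearest kernel in $G$.

The polynomial $W$ can be recomputed from the records, so it is not stored. The memory does not depend on the prior. Monomials are nonnegative on kernels, so Lemma 3 gives

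$$\hat{\mathcal L}_t(\theta)\le\hat{\mathcal L}_{t-1}(\theta)\,q_t^\theta(o_t)\quad\text{for every }\theta.\tag{5}$$

## 4 Full-Rank Case

Full rank alone makes the posterior compressible, even at very high accuracy.

**Theorem 1.** *Under Assumption 1, for $T\ge2$ and $\epsilon\le1/2$,*

$$B(T,\epsilon)\le C\big(\log(T/\epsilon)\big)^{3S^2A+1},$$

*where $C$ depends only on $\eta$ and $A$.*

In particular, polylogarithmic memory allows $\epsilon=T^{-2}$. The expected errors of all the samples requested along a run of `PSRL-POMDP` then sum to at most $1/T$. Our main result identifies the exponent at fixed accuracy.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\epsilon\in(0,1/2)$. There are $c,C>0$, depending only on $\eta,A,\epsilon$, such that for all large $T$:*

*(a) Algorithm 1, with suitable parameters, is $\epsilon$-accurate and uses at most $C(\log T)^{S(S-1)A+11}$ bits.*

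*(b) If $S\ge4$ and $A\ge9$, then $B(T,\epsilon)\ge c(\log T/\log\log T)^{(S-3)^2(A-8)}$.*

The prior in part (b) has finite support, and the bound is proportional to the size of that support. So a finite parameter set can require a constant number of bits per candidate. Part (b) is proved in Appendix B.

### 4.1 Proof of Theorem 1

Put $\ell=\log(T/\epsilon)$, $D=S^2A$ and $\zeta=\epsilon/(8T)$. Replace $\theta$ by $(1-\zeta)\theta+\zeta/S$, at a cost of $\epsilon/4$ by (2). Choose $L=O(\ell)$ with $(T+2)C\lambda^L\le\epsilon/4$, and let $\bar{\mathcal L}_t=\prod_{i\le t}\bar p_i(o_i)$. Replacing one factor at a time gives

$$\sum_{o_{1:t}}|\bar{\mathcal L}_t-\mathcal L_t|\le\sum_{i\le t}\mathbb E_\theta\|\bar p_i-p_i\|.$$

By (3), using $\bar{\mathcal L}_t\bar h_t$ costs at most another $\epsilon/4$. Since $e^{\epsilon/4}-1\le\epsilon/2$, it remains to maintain $\log\bar{\mathcal L}_t$ within $\epsilon/4$.

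The first factor does not depend on $\theta$, and we keep it by storing $o_1$. Ignore observation sequences that are impossible under every kernel. Write $\psi=\log\theta\in[\log(\zeta/S),0]^D$. Each later factor is a ratio of two nonzero polynomials in $e^\psi$ with nonnegative coefficients and degree at most $L$. Let $Q$ be either of them.

Cover the box by $O(\ell^{2D})$ cubes $\{\psi_0+y/(6L):\|y\|_\infty\le1\}$ with centers in the box. For complex $y$ with $\|y\|_\infty\le2$, the ratio $Q(\psi)/Q(\psi_0)$ is an average of numbers $e^z$ with $|z|\le1/3$. It lies within $0.4$ of one, so its logarithm is analytic and has modulus less than one. By Cauchy's estimates, the Taylor polynomial of degree $k$ in $y$ has coefficients of modulus at most one and error at most $2^{-k}$ on the cube. The logarithm of the factor at $\psi_0$ has modulus $O(\ell)$.

Take $k=O(\ell)$ large enough. For each cube, keep the running sum of the resulting approximations to $\log\bar p_i(o_i)$. It has $O(\ell^D)$ coefficients, and $O(\ell)$ bits per coefficient give the required accuracy. With the current window, the total is $O(\ell^{3D+1})$ bits. ∎

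### 4.2 Proof of Theorem 2(a)

Write $\ell=\log T$. The first lemma bounds the number of records on every history.

**Lemma 4.** *If $n=O(\ell)$, then $|I|=O(\ell^{d+1}/\tau)$.*

*Proof.* Let $\Phi(\theta)$ be the column of the $R=O(\ell^d)$ monomials of degree at most $n$. Write $u_t=\Phi^\top Q_t\Phi$, with $Q_t$ positive semidefinite of trace $e^{O(\ell)}$. Start with $V=\mathrm{Id}/R$, and add $\tau Q_t/\gamma_t$ whenever line 4 is executed. Then $\Phi^\top V\Phi\le W$ throughout.

At a maximizer in line 2, the added matrix satisfies $\Phi^\top(\tau Q_t/\gamma_t)\Phi=\tau W\ge\tau\Phi^\top V\Phi$. Each addition therefore multiplies $\det V$ by at least $1+\tau$. Since $\tau/\gamma_t<1$, the trace of $V$ stays at most $e^{O(\ell)}$. Hence $\log\det V$ grows by $O(R\ell)$ in total. ∎

The second lemma, proved in Appendix A, says that the approximate likelihood is accurate at the kernel that generates the data.

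**Lemma 5.** *There are $L,L'=\Theta(\ell)$ and $\tau=\Theta(\ell^{-8})$ such that, for large $T$, every $\theta\in G$, every deterministic policy and every $t\le T$,*

$$\sum_{o_{1:t}}|\hat{\mathcal L}_t(\theta)-\mathcal L_t(\theta)|\le0.8\,\epsilon.$$

By Lemma 5, (2) and (3), every kernel has $\mathrm{err}_t\le0.8\epsilon+o(1)$, so Lemma 1 applies. The polynomial $F$ has degree at most $4n$, hence $O(\ell^d)$ coefficients of $O(\ell)$ bits each. By Lemma 4 there are $O(\ell^{d+9})$ records, and each takes $O(\ell^2)$ bits. ∎

## 5 General Case

We now drop the assumptions on the observation kernel.

**Theorem 3.** *There is a deterministic observation kernel with nine states and two observations such that, for every fixed $A\ge6$ and $\epsilon\in(0,1/2)$,*

$$B(T,\epsilon)=\Omega\Big((T/\log T)^{1-2/(A-3)}\Big).$$

Both lower bounds use a fair bit $\sigma$ that is part of the unknown kernel. Suppose some estimator recovers $\sigma$ from the full history with error probability $\delta$. An exact posterior sample disagrees with this estimator with probability $\delta$. The bit $\hat\sigma$ sampled by an $\epsilon$-accurate tracker therefore satisfies

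$$\mathbb P(\hat\sigma=\sigma)\ge1-2\delta-\epsilon.\tag{6}$$

We place the evidence for $\sigma$ in one of $N$ blocks and only later reveal which one. The following form of the index bound then applies.

**Lemma 6.** *Let $Y_1,\dots,Y_N,\omega$ be independent under $\mathbb P_0$, and let $U$ be a $B$-bit function of them. For each $j$ and each of the two values of $\sigma$, let $\mathbb P_{j,\sigma}$ change only the law of $Y_j$, by a density with second moment at most $\Gamma$. Let $\Delta_j$ be the total variation distance between the two resulting laws of $(U,\omega)$. Then*

$$\frac1N\sum_j\Delta_j\le4\sqrt\Gamma\,(B/N)^{1/4}.$$

*Proof.* Let $I_j$ be the mutual information between $Y_j$ and $(U,\omega)$ under $\mathbb P_0$. Independence gives $\sum_jI_j\le B\log2$. Let $Q$ be the joint law of $Y_j$ and $(U,\omega)$, let $Q'$ be the product of their laws, and let $\Lambda$ be the density. For any event $E$ determined by $(U,\omega)$, the Cauchy–Schwarz and Pinsker inequalities give

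$$|\mathbb P_{j,\sigma}(E)-\mathbb P_0(E)|=\Big|\int\Lambda\mathbf 1_E\,d(Q-Q')\Big|\le\sqrt{2\Gamma\|Q-Q'\|}\le\sqrt{2\Gamma}\,(2I_j)^{1/4}.$$

The triangle inequality and concavity complete the proof. ∎

### 5.1 Proof of Theorem 3

**The model.** A state consists of a mode in $\{\text{wait},\text{live},\text{done}\}$ and a symbol $z\in\{0,1,*\}$. The observation is heads if $z=*$ and tails otherwise. The initial state is $(\text{wait},0)$.

Put $k=A-5$. The unknowns are independent: $x_0=\sigma$ is uniform on $\{0,1\}$, and $x_1,\dots,x_k$ are uniform on $[0,1]$. The actions are as follows, and only the first two change the mode.

- `next` sets $z=0$, changes live to done, and changes wait to live with probability $\alpha$.
- `wake` moves to $(\text{live},0)$.
- `write`$_c$, for $c\in\{0,1\}$, first turns $*$ into $0$ and then overwrites $z$ by $c$ with probability $1/2$.
- `toss`$_i$, for $0\le i\le k$, sets $z$ to $*$ or $0$. In live mode it chooses $*$ with probability $x_i$. In the other modes it chooses $*$ exactly when $z=1$.

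Writing the binary digits of a number, least significant first, makes that number the probability of $z=1$. The observations during writing are all tails. Outside live mode, the agent can thus choose the bias of the next toss.

**The policy.** Fix a large constant $\mu$. For an integer $m\to\infty$, put

$$N=\big\lfloor\mu^{-1}\big(\sqrt m/(3\mu)\big)^k\big\rfloor,\qquad\alpha=\mu/N.$$

Phase 1 has $N$ blocks. A block begins with `next` and tosses each of the coins $1,\dots,k$ a total of $m$ times. Before each toss, the agent writes the first $\lceil\log_2(Nm^2)\rceil$ digits of $(H+1)/(j+2)$, where $H$ is the number of heads among the $j$ earlier tosses of this coin in this block. The block ends with `write`$_1$ and `toss`$_0$. Phase 2 plays `wake` and tosses each of the coins $1,\dots,k$ another $m$ times.

At a cost of $k/m=o(1)$ in total variation, we may assume that these tosses have bias exactly $(H+1)/(j+2)$ outside live mode. This is Laplace's rule of succession, so they have the same law as tosses of a coin with a fresh uniform bias.

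Let $J$ be the index of the live block. It is geometric with parameter $\alpha$, and $J>N$ means that no block is live. Let $X$ collect the Phase 1 tosses of coins $1,\dots,k$. Then $X$ is independent of $J$, and its head counts are independent and uniform on $\{0,\dots,m\}$. Let $Y_j$ be the last toss of block $j$. It equals $\sigma$ if $j=J$ and is an independent fair bit otherwise.

**The history determines $\sigma$.** Say that a block *matches* if each of its $k$ head counts is within $\mu\sqrt m$ of the corresponding count in Phase 2. Estimate $\sigma$ by the last toss of a matching block. By Chebyshev's inequality, a live block fails to match with probability at most $k/(2\mu^2)$. Each other block matches with probability at most $(3\mu/\sqrt m)^k$. The error probability is therefore at most

$$e^{-\mu}+\frac k{2\mu^2}+\frac1\mu+o(1).$$

For large $\mu$, (6) gives $\mathbb P(\hat\sigma=\sigma)\ge1/2+c$ with a constant $c>0$.

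**A small memory does not.** Let $U$ be the memory after Phase 1. Apply Lemma 6 to the bits $Y_j$, with $\Gamma=2$ and with $X$ included in the seed. Given $J$ and $X$, Phase 2 is independent of $\sigma$ and of these bits. If $J>N$, the history is independent of $\sigma$. Since $\mathbb P(J=j)\le\mu/N$,

$$\mathbb P(\hat\sigma=\sigma)\le\frac12+\frac{\mu}{2N}\sum_j\Delta_j+o(1)\le\frac12+3\mu(B/N)^{1/4}+o(1).$$

Hence $B=\Omega(N)$. The policy takes $O(m^{1+k/2}\log m)$ steps. The largest $m$ that fits in the horizon gives $N=\Omega((T/\log T)^{k/(k+2)})$. ∎

## 6 Conclusions

A full-rank observation kernel guarantees a polylogarithmic replacement for the transition counts. With noise, its size is a power of $\log T$ whose exponent is, to leading order, the number of unknown parameters. A rank-deficient kernel can force memory nearly linear in $T$.

The lower bounds use priors that depend on $T$ and policies designed for the purpose. They apply to any general implementation of the posterior update. They do not show that low regret requires this much memory, or that `PSRL-POMDP` itself generates hard histories. The optimal memory with a single action remains open, as do the lower-order terms in the exponent of Theorem 2.

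## Appendix A: Proof of Lemma 5

Fix $\theta\in G$ and a deterministic policy, and generate the data from $\theta$. Call a quantity with index $t$ *predictable* if it is determined by $o_{1:t-1}$. This holds for $b_t,\nu_t,v_t,q_t,r_t$ and $u_t$. Write $\mathbb E_j$ for expectation given $o_{1:j-1}$. Unnumbered constants $C$ depend only on $\eta$ and $A$.

### A.1 The linearized filter

Put $H_i=M_i/p_i(o_i)$ and $eJ_i=eH_i-(eH_i\mathbf 1)b_{i+1}$. Let $H_{j,t}$ and $J_{j,t}$ be the products over $j\le i<t$. Since $b_iH_i=b_{i+1}$, induction gives

$$eJ_{j,t}=eH_{j,t}-(eH_{j,t}\mathbf 1)b_t\qquad(t>j).$$

**Lemma A.1.** *If $e$ is determined by $o_{1:j-1}$, then*

$$\mathbb E_j\|eH_{j,t}\|\le\|e\|,\qquad\mathbb E_j\|eJ_{j,t}\|\le2\|e\|,\qquad\mathbb E_j\|eJ_{j,t}\|^{1/2}\le C\lambda^{(t-j)/2}\|e\|^{1/2}.$$

*Proof.* Assume $t>j$. Let $Q(w)$ and $Q_s(w)$ be the probabilities of the observations $w=o_{j:t-1}$ when $s_j\sim b_j$ and when $s_j=s$. The first expectation is at most $\sum_{s,w}|e(s)|Q_s(w)=\|e\|$. The second bound follows.

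Let $D(w)$ and $D_s(w)$ be the distances at time $t$ from the filters started at $b_j$ and at $s$ to the filter started uniformly. For the unit vector $\mathbf e_s$, we have $\|\mathbf e_sJ_{j,t}\|\le Q_s(D+D_s)/Q$. By Cauchy–Schwarz and Lemma 2,

$$\mathbb E_j\|\mathbf e_sJ_{j,t}\|^{1/2}\le\Big(\sum_wQD\Big)^{1/2}+\Big(\sum_wQ_sD_s\Big)^{1/2}\le C\lambda^{(t-j)/2}.$$

Summing over $s$ proves the third bound. ∎

Fix $t>n$, and put $j=t-n$, $k=t-L'$ and $e_i=x_i-b_i$, with $x_i$ as in (4). Let $\delta_i=\|\nu_i-b_i\|$. By Assumption 2, the map $x\mapsto xM_i/x\eta(o_i)$ has uniformly bounded first and second derivatives on the simplex. Its derivative at $b_i$ is $J_i$, and the first stage of (4) is its linearization at $\nu_i$. Thus, for $j\le i<k$,

$$e_{i+1}=e_i(J_i+E_i)+\zeta_i,\qquad\|E_i\|_{\rm op}\le C\delta_i,\quad\|\zeta_i\|\le C\delta_i^2.\tag{7}$$

In particular, $\|e_k\|\le e^{CL}$ on every history. The second stage gives

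$$v_t=\Lambda(b_t+e_kH_{k,t}),\qquad\Lambda=\prod_{i=k}^{t-1}\frac{p_i(o_i)}{\rho_i},\qquad|\log\Lambda|\le C\sum_{i=k}^{t-1}\delta_i.\tag{8}$$

### A.2 A stopping argument

An accurate summary produces good reference beliefs, and good reference beliefs keep the summary accurate. A stopping time removes this circularity.

Put $\epsilon'=\epsilon/10$. For thresholds $\beta_1,\beta_2\ge1$ chosen below, let $\tau=\epsilon'/(24K\beta_2^2)$. Let $t_*$ be the first $t\le T$ at which one of the following holds, with $t_*=T+1$ if there is none:

$$\text{(i) }\sum_{i\le t}\delta_i^2>\beta_1,\qquad\text{(ii) }\|q_t-p_t\|>T^{-2},\qquad\text{(iii) }\sum_{i\le t}\min(1,u_i)>\beta_2.$$

The event $\{t<t_*\}$ is predictable. Choose $L=\Theta(\ell)$ with $\lambda^{L/4}\le T^{-5}$. We will choose $\beta_1$, then $L'$, then $\beta_2$.

**Accuracy before stopping.** Each execution of line 4 increases $W(\theta)$ by at most $\min(u_i,\tau W(\theta))$. Before $t_*$, at most $\beta_2$ of the $u_i$ exceed one, and the others sum to at most $\beta_2$. Hence

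$$W(\theta)\le(1+\beta_2)(1+\tau)^{\beta_2}\le6\beta_2.$$

At unrecorded times before $t_*$, this gives $u_i\le6\tau\beta_2\le1$. The losses in Lemma 3 therefore sum to at most $12K\tau\beta_2^2=\epsilon'/2$. Rounding, and replacing $q_i$ by $p_i$, change the log-likelihood by $O(1/T)$ in total. For large $T$,

$$\hat{\mathcal L}_t(\theta)\ge e^{-\epsilon'}\mathcal L_t(\theta)\qquad(t<t_*).\tag{9}$$

**Stopping by (i).** Summing (5) over $G$ and iterating gives $|G|\prod_{i\le t}r_i(o_i)\ge\hat{\mathcal L}_t(\theta)$. With (9), this yields

$$\sum_{i<t_*}\log\frac{p_i(o_i)}{r_i(o_i)}\le\log|G|+1.$$

Taking expectations and applying Pinsker's inequality, we get $\mathbb E\sum_{i<t_*}\|p_i-r_i\|^2\le C\ell$. Assumption 1 and the choice of $\nu_i$ imply $\delta_i\le C(\|p_i-r_i\|+1/T)$. Since $\delta_i\le2$ always,

$$\mathbb E\sum_{i\le t_*\wedge T}\delta_i^2\le C_1\ell,$$

where $C_1$ depends only on $\eta$ and $A$. Set $\beta_1=C_1\ell/\epsilon'$. Stopping by (i) then has probability at most $\epsilon'$.

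**Stopping by (ii).** By (3), the event that $q_t=\bar p_t$ and (ii) holds at $t$ has probability at most $CT^2\lambda^L\le T^{-2}$. If $q_t=v_t\eta/Z_t$, then $Z_t\ge1/2$, and (8) gives

$$\|q_t-p_t\|\le2\|v_t-Z_tb_t\|=2\Lambda\|e_kJ_{k,t}\|.$$

On $\{t_*\ge t\}$ we have $\Lambda\le\exp(C\sqrt{L'\beta_1})$. By Lemma A.1 and Markov's inequality, the probability of stopping at $t$ in this way is at most

$$CT\exp\big(CL+C\sqrt{L'\beta_1}\big)\lambda^{L'/2}.$$

This is at most $T^{-2}$ when $L'$ is a large enough multiple of $\ell$. Stopping by (ii) thus has probability at most $2/T$.

**Stopping by (iii).** Let $\chi_i$ be the predictable indicator of $\{i<t_*,\ \delta_i\le1/n\}$. Call $t>n$ *regular* if $\chi_i=1$ for all $t-n\le i\le t$. At most $n^2\beta_1$ indices before $t_*$ have $\delta_i>1/n$. Hence at most $1+(n+1)n^2\beta_1=O(\ell^4)$ times in $(n,t_*\wedge T]$ are not regular.

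Fix $t>n$. Set $y_j=e_j$ and $z_j=0$, and define, for $j\le i<k$,

$$y_{i+1}=y_i(J_i+\chi_iE_i),\qquad z_{i+1}=z_i(J_i+\chi_iE_i)+\chi_i\zeta_i.$$

By (7), $e_k=y_k+z_k$ whenever $t$ is regular. Unrolling gives

$$y_i=y_jJ_{j,i}+\sum_{j\le m<i}\chi_my_mE_mJ_{m+1,i},\qquad z_i=\sum_{j\le m<i}\chi_m(z_mE_m+\zeta_m)J_{m+1,i}.$$

Apply Lemma A.1 to each term, using $\chi_m\|E_m\|_{\rm op}\le C/n$:

$$\mathbb E\|y_i\|^{1/2}\le C\lambda^{(i-j)/2}+\frac C{\sqrt n}\sum_{j\le m<i}\lambda^{(i-1-m)/2}\,\mathbb E\|y_m\|^{1/2},$$

$$\mathbb E\|z_i\|\le C\sum_{j\le m<k}\mathbb E\chi_m\delta_m^2+\frac Cn\sum_{j\le m<i}\mathbb E\|z_m\|.$$

For large $T$, the discrete Grönwall inequality yields

$$\mathbb E\|y_k\|^{1/2}\le C\big(\sqrt\lambda+C/\sqrt n\big)^L\le T^{-4},\qquad\mathbb E\|z_k\|\le C\sum_{j\le m<k}\mathbb E\chi_m\delta_m^2.\tag{10}$$

If $t$ is regular, then (8) gives $\Lambda\le C$ and $|\Lambda-1|\le C\sum_{i=k}^{t-1}\delta_i$. Since $u_t\le C\|v_t-\nu_t\|^2$, we obtain

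$$\min(1,u_t)\le Cn\sum_{i=t-n}^t\chi_i\delta_i^2+C\min\big(1,\|(y_k+z_k)H_{k,t}\|\big).$$

By Lemma A.1 and Jensen's inequality, the last minimum has expectation at most $\mathbb E\|y_k\|^{1/2}+\mathbb E\|z_k\|$. Each index lies in at most $n+1$ windows, and $\sum_i\chi_i\delta_i^2\le\beta_1$. By (10), the regular times contribute $O(n^2\beta_1)$ in expectation. Adding the other times gives

$$\mathbb E\sum_{t\le t_*\wedge T}\min(1,u_t)\le C_2\ell^4,$$

where $C_2$ does not depend on $\beta_2$. Set $\beta_2=C_2\ell^4/\epsilon'$. Stopping by (iii) then has probability at most $\epsilon'$, and $\tau=\Theta(\ell^{-8})$.

**Conclusion.** For large $T$, we have $\mathbb P(t_*\le T)\le3\epsilon'$. By (5), $\hat{\mathcal L}_t(\theta)$ has total mass at most one over observation sequences. Together with (9), this gives

$$\sum_{o_{1:t}}|\hat{\mathcal L}_t-\mathcal L_t|\le2\sum_{o_{1:t}}(\mathcal L_t-\hat{\mathcal L}_t)_+\le2(3\epsilon'+\epsilon')=0.8\,\epsilon.\qquad∎$$

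## Appendix B: Proof of Theorem 2(b)

A short, rare excursion of the hidden state is masked by the observation noise. We use such excursions to evaluate interpolation polynomials in the unknown entries. Symbols introduced here are local to this appendix.

**Encoding matrices.** Label the states $0,1,\dots,k$, where $k=S-1$, and put $r=k-1$. Let $V$ be a $k\times r$ matrix with orthonormal columns orthogonal to $\mathbf 1$, the first being proportional to $\mathbf e_1-\mathbf 1/k$. For an $r\times r$ matrix $R$ with entries in $[-1,1]$, the matrix

$$\Psi(R)=\tfrac1k\mathbf 1\mathbf 1^\top+k^{-2}VRV^\top$$

is stochastic. This is a form of Turakainen's construction, and direct multiplication gives

$$\big(\Psi(R_1)\cdots\Psi(R_j)\big)_{11}=\tfrac1k\Big(1+(k-1)k^{-2j}(R_1\cdots R_j)_{11}\Big).\tag{11}$$

Fix an observation $o^*$. The action $[R]$ keeps state $0$ fixed. From $s\ge1$, it moves to $s'\ge1$ with probability $\Psi(R)_{ss'}\,\eta_0/\eta(o^*|s')$, and otherwise to $0$. The probability of moving to $s'\ge1$ and emitting $o^*$ is thus $\eta_0\Psi(R)_{ss'}$.

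**The model.** Let $m$ be a large power of two, and let $\mathcal M=\{0,1/m,\dots,(m-1)/m\}$. The initial state is $0$. The $A$ actions are:

- `start`, which moves from any state to $1$ with probability $\alpha$, and otherwise to $0$;
- `hold`, which keeps state $1$ fixed and sends all other states to $0$;
- $[\sigma\,\mathrm{Id}]$, where $\sigma\in\{\pm1\}$;
- five actions $[R]$ whose matrices act on row vectors $z$ by a cyclic shift, a swap of $z_1$ and $z_2$, and the assignments $z_1\gets z_1+z_2$, $z_1\gets z_1/2$ and $z_1\gets0$;
- $A-8$ actions $[1\oplus(-X_a)]$, where $X_a$ is indexed by $\{2,\dots,r\}^2$ and has entries in $\mathcal M$.

The entries of the $X_a$ form a vector $x\in\mathcal M^D$, with $D=(S-3)^2(A-8)$. The prior on $(x,\sigma)$ is uniform. Put $N=m^D$.

**Interpolation.** For each entry $x_e=X_a(i,j)$ and each $c\in\mathcal M$, a word of $O(\log m)$ matrices maps $\mathbf e_1$ to $(c-x_e)\mathbf e_1$. The two permutations let us apply the three assignments to any coordinates, so we can proceed as follows.

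1. Move $\mathbf e_1$ to $\mathbf e_i$.
2. Read the binary digits of $c$, least significant first. For each digit, add $z_i$ to $z_1$ if the digit is one, and then halve $z_1$. The result is $c\mathbf e_1+\mathbf e_i$.
3. Apply $1\oplus(-X_a)$, add $z_j$ to $z_1$, and erase the other coordinates.

For $y\in\mathcal M^D$, concatenate these words over all $e$ and all $c\ne y_e$. The resulting word $w_y$ has a matrix product with $(1,1)$ entry

$$\prod_e\prod_{c\ne y_e}(c-x_e).$$

This vanishes unless $x=y$. At $x=y$ its modulus lies in $[m^{-mD},1]$. Choose $\kappa=\Theta(m\log m)$ so that every $w_y$ has length at most $\kappa-2$.

**Trials.** A trial for $y$ plays `start` and then $w_y$. A *signed* trial also appends $[\sigma\,\mathrm{Id}]$. Call the resulting observations the *head*. The trial *succeeds* if the head consists only of $o^*$ and the state is then $1$. If the head consists only of $o^*$, the agent next plays `hold` for $\kappa'$ steps. Otherwise it plays `start` for $\kappa'$ steps. These observations form the *tail*.

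Trials are independent given $(x,\sigma)$. Given the head and the success bit, the law of the tail does not depend on $(x,\sigma)$. By (11), a signed trial succeeds with probability

$$\pi\big(1+\sigma\xi\,\mathbf 1\{x=y\}\big),\qquad\alpha e^{-O(\kappa)}\le\pi\le\alpha/k,\quad e^{-O(\kappa)}\le|\xi|\le1/2.$$

The same holds for an unsigned trial, without the factor $\sigma$. The numbers $\pi$ and $\xi$ are known and depend only on $y$ and the type of trial.

**The policy.** Fix a large constant $\mu$. Phase 1 runs a block of $\lceil\mu/(\pi\xi^2)\rceil$ signed trials for each $y$. Phase 2 runs a block of $\lceil N^2/(\pi\xi^2)\rceil$ unsigned trials for each $y$. There are at most $e^{C\kappa}/\alpha$ trials, with $C$ independent of $\alpha$.

Set $\alpha=e^{-C'\kappa}$ and then $\kappa'=\lceil C''\kappa\rceil$, with large constants $C',C''$. The policy ends at a deterministic time $e^{O(\kappa)}$, so the horizon allows $m=\Theta(\log T/\log\log T)$.

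**The history determines $\sigma$.** After a head consisting only of $o^*$, the tail is an i.i.d. sample from $\eta(\cdot|1)$ on success and from $\eta(\cdot|0)$ on failure. These rows differ. For large $C''$, Hoeffding's inequality shows that all success bits can be recovered with probability $1-o(1)$.

By Chebyshev's inequality, each Phase 2 block decides whether $x=y$ with error at most $8/N^2$. Given $x$, its Phase 1 block determines $\sigma$ with error at most $2/\mu$. The total error is at most $2/\mu+o(1)$. For large $\mu$, (6) gives $\mathbb P(\hat\sigma=\sigma)\ge1/2+c$ with a constant $c>0$.

**A small memory does not.** Define an *ideal* signed trial to have the same success probability and the same rule for the tail, but a head that on failure is i.i.d. from $\eta(\cdot|0)$. The real and ideal laws of the head and success bit are both within total variation $\alpha$ of certain failure with such a head. Their $\ell_1$ distance is therefore at most $4\alpha$.

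The two laws agree on success, and each failure outcome has ideal probability at least $\eta_0^\kappa/2$. The $\chi^2$ divergence of the real law from the ideal law is thus at most $32\alpha^2\eta_0^{-\kappa}$, and so is the KL divergence. Over Phase 1, the KL divergence is at most $32\alpha e^{C\kappa}\eta_0^{-\kappa}=o(1)$ for large $C'$. We may therefore make Phase 1 ideal at a cost of $o(1)$ in total variation.

Let $Y_y$ be the ideal Phase 1 block for $y$, including its success bits. For $y\ne x$, its law does not depend on $(x,\sigma)$. Relative to this null law, the block with $y=x$ has a density with second moment

$$\Big(1+\frac{\pi\xi^2}{1-\pi}\Big)^{\lceil\mu/(\pi\xi^2)\rceil}\le e^{2\mu+1}.$$

Given $x$, Phase 2 is independent of $\sigma$ and of Phase 1. Apply Lemma 6 to the memory after Phase 1, with $o_1$ included in the seed. Even if the tracker is then told $x$,

$$\mathbb P(\hat\sigma=\sigma)\le\frac12+2e^{\mu+1/2}(B/N)^{1/4}+o(1).$$

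Hence $B=\Omega(N)=\Omega\big((\log T/\log\log T)^{(S-3)^2(A-8)}\big)$. ∎
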